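# Computing spectra – Three limits for Toeplitz operators, and lower bounds under arbitrary continuous linear information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Artzi, Colbrook, Hansen, Nevanlinna and Seidel proved that computing the spectrum of a general bounded operator on $l^2(\mathbb N)$ from its matrix entries takes exactly three limits. We show that three limits are already necessary for scalar Toeplitz operators whose symbols are bounded and continuous off one point. This holds even for deterministic algorithms that evaluate arbitrary norm-continuous linear functionals of the operator exactly. All lower bounds in their classification of the bounded spectral problem extend to this information. Apart from one case concerning compact operators, which we leave open, their two- and three-limit bounds also extend to randomised algorithms with success probability at least a fixed $p>1/2$. On our Toeplitz class, such randomised algorithms need three limits with trace-class functionals, and exactly two with all continuous linear functionals.

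## 1. Introduction

This paper strengthens the solution of the computational spectral problem in [1, Theorem 7.5], both by shrinking the class of operators and by enlarging the class of algorithms. The central assertion of that theorem is that the formula
$$
\mathrm{sp}(A)=\lim_{n_3\to\infty}\lim_{n_2\to\infty}\lim_{n_1\to\infty}\Gamma_{n_3,n_2,n_1}(A),\qquad A\in\mathcal B(l^2(\mathbb N)),
$$
where each $\Gamma_{n_3,n_2,n_1}$ reads finitely many matrix entries, cannot be shortened to two limits. In other words, the Solvability Complexity Index (SCI) is three.

The lower bound in [1] uses direct sums of partial shifts with entries in $\{0,1\}$. These operators are far from the structured ones met in analysis. They are also easy to recognise by other measurements: for a bijection $\pi:\mathbb N^2\to\mathbb N$, the single continuous linear functional $\sum 3^{-\pi(i,j)}a_{ij}$ determines such a matrix completely. One might therefore expect structure, or better measurements, to save a limit. Our results are as follows.

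*Toeplitz operators:* The spectrum of a Toeplitz operator with continuous symbol can be computed in one limit. If the bounded symbol may be discontinuous at one prescribed point, three limits are necessary, as many as for an arbitrary operator.

*Arbitrary continuous linear information:* This lower bound, and every lower bound in [1, Theorem 7.5], holds for deterministic algorithms that adaptively evaluate any norm-continuous linear functionals. These include the numbers $\langle Ax,y\rangle$, point values of the symbol, and functionals that see only the Calkin algebra. The continuity assumption cannot be removed.

*Randomised algorithms:* For general bounded operators, three limits remain necessary if the functionals are chosen at random and success is required only with a fixed probability $p>1/2$. On our Toeplitz class, randomisation and arbitrary continuous functionals together save exactly one limit, although neither does so alone.

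The theorems are stated in §4. They rest on a general principle proved in §5, which is applied in §6 and §7.

## 2. Connections to previous work

***The SCI hierarchy:*** The three-limit algorithm is due to Hansen [11], and its optimality was proved in [1]. Further spectral quantities were classified in [5, 7], and [5] relates lower bounds to the Baire hierarchy. Colbrook and Coote [6] obtain sharp lower bounds for spectral types within a rigid class, that of smooth one-dimensional Schrödinger operators. Colbrook, Mezić and Stepanenko [8] rule out probabilistic one-limit algorithms for Koopman spectra from snapshot data. We know of no earlier multiple-limit lower bound for spectra that allows all continuous linear functionals.

***Changing the information:*** Colbrook [5] allows the entries of $A^*A$ and $AA^*$. Chandler-Wilde, Chonchaiya and Lindner [4] compute spectra of band-dominated operators in one limit from certain global information, and suggest that other enlargements of the evaluation set may lower the SCI. Both enlargements are nonlinear in $A$.

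***Structured operators:*** Böttcher, Grudsky and Spitkovsky [3] showed that the spectrum is not norm-continuous on Toeplitz operators. Ben-Artzi, Marletta and Rösler [2] showed that one singular point in a periodic potential can force two limits. We know of no earlier three-limit lower bound for Toeplitz operators.

***Methods:*** The column-counting problem and the category argument in Lemma 5.2 are adapted from [1, §10.6]. Passing to a subset on which finitely additive functionals become countably additive is an idea of Phillips, Rosenthal and Drewnowski; see [9]. Testing randomised algorithms against Gaussian inputs, and conditioning on adaptive linear observations, are standard in information-based complexity [12, 14].

## 3. The SCI hierarchy, linear information and randomised towers

Write $\mathcal B=\mathcal B(l^2(\mathbb N))$. A computational problem $\{\Xi,\Omega,\Lambda\}$ consists of a domain $\Omega\subset\mathcal B$, a map $\Xi$ from $\Omega$ to a metric space $\mathcal M$, and a set $\Lambda$ of evaluations. We use
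$$
\Lambda_{\rm mat}\subset\Lambda_{\rm tr}\subset\Lambda_{\rm all}.
$$
These are, respectively, the matrix entries, the functionals $A\mapsto\operatorname{tr}(AS)$ with $S$ of trace class, and all norm-continuous linear functionals on $\mathcal B$.

**Definition 3.1 (General towers [1]).** A *general algorithm* is a map $\Gamma:\Omega\to\mathcal M$ together with finite sets $\Lambda_\Gamma(A)\subset\Lambda$. Whenever $B\in\Omega$ agrees with $A$ on $\Lambda_\Gamma(A)$, we require $\Lambda_\Gamma(B)=\Lambda_\Gamma(A)$ and $\Gamma(B)=\Gamma(A)$. A *general tower of height $k$* is a family of general algorithms such that, for every $A\in\Omega$, all the following limits exist and
$$
\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_k,\dots,n_1}(A)=\Xi(A).\tag{3.1}
$$

For $k\ge1$, the class $\Delta^G_{k+1}$ consists of the problems with a general tower of height at most $k$. The class $\Delta_1^G$ requires one limit with error at most $2^{-n}$. The classes $\Sigma_k^G$ and $\Pi_k^G$ require height $k$ with one-sided control of the last limit. In particular, in the Hausdorff metric a $\Sigma_1$ tower has $\Gamma_n(A)$ inside the closed $2^{-n}$-neighbourhood of $\Xi(A)$, and a $\Pi_1$ tower has the roles reversed. The superscript $A$ denotes the arithmetic towers of [1, §6].

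**Definition 3.2 (Randomised towers).** Let $\omega$ be drawn from a probability space. Given $\omega$ and the previous answers $y_1,\dots,y_{i-1}$, a *randomised algorithm* either halts with an output in $\mathcal M$, or chooses $\phi_i\in\Lambda$ and receives $y_i=\phi_i(A)$. The halting decision, the output, and $\phi_i(B)$ for each fixed $B\in\Omega$ must be measurable in $(\omega,y_1,\dots,y_{i-1})$. The algorithm must halt almost surely on each input.

A *randomised tower of height $k$* is a family of such algorithms, sharing $\omega$, for which there is $p>1/2$ such that (3.1) holds with probability at least $p$ for each $A\in\Omega$. The least possible height is $\mathrm{SCI}_{\rm ran}(\Xi,\Omega,\Lambda)$.

The limits need not exist on the event of failure. The arithmetic towers of [1] are randomised towers that ignore $\omega$.

The problem functions are those of [1]: the spectrum $\Xi_{\rm sp}$, the Fredholm essential spectrum $\Xi_{\text{e-sp}}$, and the pseudospectrum
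$$
\Xi^N_{{\rm sp},\epsilon}(A)=\operatorname{cl}\{\lambda:\|(A-\lambda)^{-2^N}\|^{2^{-N}}>1/\epsilon\},\qquad N\in\mathbb Z_{\ge0},\ \epsilon>0,
$$
all in the Hausdorff metric, and the decision $\Xi^z_{\rm sp}$ whether a fixed $z$ lies in $\mathrm{sp}(A)$.

The domains $\Omega_{\rm B},\Omega_{\rm N},\Omega_{\rm SA},\Omega_{\rm C},\Omega_{\rm D}$ consist of the bounded, normal, self-adjoint, compact and real diagonal operators. We take $z$ real for $\Omega_{\rm SA}$ and $\Omega_{\rm D}$, and non-zero for $\Omega_{\rm C}$. Let $P_m$ project onto the first $m$ coordinates. For a strictly increasing $f:\mathbb N\to\mathbb N$ with $f(m)>m$, the class $\Omega_f$ is defined by
$$
D_{f,m}(A):=\max\{\|(I-P_{f(m)})AP_m\|,\|P_mA(I-P_{f(m)})\|\}\to0 .
$$
The class $\Omega_g$ is defined by $\|(A-\lambda)^{-1}\|^{-1}\ge g(\operatorname{dist}(\lambda,\mathrm{sp}(A)))$ for all $\lambda$. Here $g$ is continuous, $0<g(t)\le t$ for $t>0$, and $g(t)\to\infty$ as $t\to\infty$. Finally, $\Omega_{fg}=\Omega_f\cap\Omega_g$.

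**Theorem 3.3 ([1, Theorem 7.5 and its proof]).** *With respect to $\Lambda_{\rm mat}$, the classification is as follows.*

| Domain | $\Xi_{\rm sp}$ | $\Xi_{\text{e-sp}}$ | $\Xi^N_{{\rm sp},\epsilon}$ | $\Xi^z_{\rm sp}$ |
|---|---|---|---|---|
| $\Omega_{\rm B}$ | $\Pi_3$ | $\Pi_3$ | $\Sigma_2$ | $\Pi_3$ |
| $\Omega_{\rm SA},\Omega_{\rm N},\Omega_g$ | $\Sigma_2$ | $\Pi_3$ | $\Sigma_2$ | $\Pi_3$ |
| $\Omega_f$ | $\Pi_2$ | $\Pi_2$ | $\Sigma_1$ | $\Pi_2$ |
| $\Omega_{\rm D},\Omega_f\cap\Omega_{\rm N},\Omega_{fg}$ | $\Sigma_1$ | $\Pi_2$ | $\Sigma_1$ | $\Pi_2$ |
| $\Omega_{\rm C}$ | $\Delta_2$ | – | $\Delta_2$ | $\Pi_2$ |

*An entry $\Sigma_k$ or $\Pi_k$ means that the problem lies in $\Sigma_k^A$ or $\Pi_k^A$, respectively, but not in $\Delta_k^G$. An entry $\Delta_2$ means that it lies in $\Delta_2^A$ but not in $\Sigma_1^G\cup\Pi_1^G$.*

These algorithms may read values of $f$ and $g$. The $\Sigma_1$ algorithms also use a null sequence bounding $D_{f,m}(A)$ and, for pseudospectra with $N>0$, a bound on $\|A\|$. We use only the upper bounds of Theorem 3.3.

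## 4. Main theorems on the computational spectral problem

For $a\in L^\infty(\mathbb T)$, let $T(a)=\{\hat a(i-j)\}_{i,j\in\mathbb N}$, and put
$$
\Omega_{\rm T}=\{T(a): a\text{ is bounded and continuous on }\mathbb T\setminus\{1\}\}.
$$
The question we address is this:

> *How many limits are needed when the operator is Toeplitz, or when the algorithm is free to design its own linear measurements?*

**Theorem 4.1 (Toeplitz operators).** *Let $\Xi$ be $\Xi_{\rm sp}$, $\Xi_{\text{e-sp}}$, or $\Xi^z_{\rm sp}$ with $z\in\mathbb C$. Then:*

(i) $\Delta_3^G\not\ni\{\Xi,\Omega_{\rm T},\Lambda_{\rm all}\}$, *whereas* $\{\Xi,\Omega_{\rm T},\Lambda_{\rm mat}\}\in\Pi_3^A$.

(ii) $\Delta_2^G\not\ni\{\Xi^N_{{\rm sp},\epsilon},\Omega_{\rm T},\Lambda_{\rm all}\}$, *whereas* $\{\Xi^N_{{\rm sp},\epsilon},\Omega_{\rm T},\Lambda_{\rm mat}\}\in\Sigma_2^A$.

(iii) $\mathrm{SCI}_{\rm ran}(\Xi,\Omega_{\rm T},\Lambda_{\rm tr})=3$ *and* $\mathrm{SCI}_{\rm ran}(\Xi,\Omega_{\rm T},\Lambda_{\rm all})=2$.

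**Theorem 4.2 (Arbitrary continuous linear information).**

(i) *Every lower bound in Theorem 3.3 holds with $\Lambda_{\rm all}$ in place of $\Lambda_{\rm mat}$.*

(ii) *For every entry $\Sigma_k$ or $\Pi_k$ with $k\ge2$ outside the row $\Omega_{\rm C}$, we have $\mathrm{SCI}_{\rm ran}(\Xi,\Omega,\Lambda_{\rm all})=k$.*

We do not determine the randomised SCI of $\Xi^z_{\rm sp}$ on $\Omega_{\rm C}$. The next statement shows that continuity of the functionals is essential.

**Proposition 4.3.** *There is a sequence of linear functionals on $\mathcal B$, not all continuous, with respect to which every problem function on every $\Omega\subset\mathcal B$ has a general tower of height one.*

**Remark 4.4 (One discontinuity costs two limits).** For continuous $a$, the spectrum of $T(a)$ consists of $a(\mathbb T)$ and the points about which $a$ has non-zero winding number [10]. Hence $d_{\rm H}(\mathrm{sp}\,T(a),\mathrm{sp}\,T(b))\le\|a-b\|_\infty$ for continuous $a,b$. The Fejér means of the symbol therefore give a general tower of height one for the spectrum from $\Lambda_{\rm mat}$.

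## 5. Techniques for proving lower bounds

Let $X_1,X_2,\dots$ be separable real Banach spaces, and let $E$ be their $l^\infty$-sum. We regard $X_k$ as a subspace of $E$. Let $E_{00}$ be the space of finitely supported sequences and $E_0$ its closure.

For $\phi\in E^*$ and $L\subset\mathbb N$, let $\|\phi\|_L$ be the norm of $\phi$ on the sequences supported in $L$. Adding disjointly supported vectors with suitable signs gives
$$
\sum_r\|\phi\|_{L_r}\le\|\phi\|\qquad\text{for pairwise disjoint }L_1,L_2,\dots.\tag{5.1}
$$

Fix *marks* $u_k\in X_k$, sets of *masks* $V_k\subset X_k$ containing $0$, and tolerances $0<\tau_k\le1$. Assume that all marks and masks have norm at most $C$. We say that $d\in E$ has *type* $m\in\{0,1,\dots,\infty\}$, with *marked set* $S$, if $|S|=m$ and $d=w+c$, where
$$
w_k=u_k\ \ (k\in S),\qquad w_k\in V_k\ \ (k\notin S),\qquad \|c_k\|\le\tau_k\ \ (k\in\mathbb N).
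$$

Let $\Phi:E\to\mathcal B$ be bounded and real-linear, and suppose that $A(d):=A_0+\Phi d\in\Omega$ for all $d\in E$. We say that $\Xi$ *separates* two sets of types if there is a continuous $\theta:\mathcal M\to[0,1]$ such that $\theta(\Xi(A(d)))$ is $0$ when $d$ has a type in the first set and $1$ when it has a type in the second.

We consider two ways in which masks can imitate marks.

**(W)** Each $u_k$ lies in the weak closure of $V_k$ in $X_k$.

**(S$_\Lambda$)** For each $k$ there are $v_{k,n}\in V_k$ with $\phi(\Phi v_{k,n})\to\phi(\Phi u_k)$ as $n\to\infty$, for every $\phi\in\Lambda$. Here $\Lambda\subset\Lambda_{\rm all}$.

**Proposition 5.1.**

(a) *If $\Xi$ separates the finite types from type $\infty$, there is no general or randomised tower of height one with respect to $\Lambda_{\rm all}$.*

(b) *Under the hypothesis of* (a), *condition* (W) *excludes general towers of height two with respect to $\Lambda_{\rm all}$, and* (S$_\Lambda$) *excludes randomised towers of height two with respect to $\Lambda$.*

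(c) *If $\Xi$ separates type $0$ from type $1$, then* (W) *excludes general towers of height one with respect to $\Lambda_{\rm all}$, and* (S$_\Lambda$) *excludes randomised towers of height one with respect to $\Lambda$.*

### 5.1. A decision problem

Let $\mathcal X=\{0,1\}^{\mathbb N\times\mathbb N}$ with the product topology. A column of $x\in\mathcal X$ is *terminal* if it contains a last $1$. Let $m(x)$ be the number of terminal columns. Let $\mathcal X_{\rm row}$ and $\mathcal X_{\rm col}$ consist of the matrices supported in the first row and in the first column, respectively.

**Lemma 5.2.** *The set $\{m<\infty\}$ is not $G_\delta$ in $\mathcal X_{\rm row}$, and $\{m=1\}$ is not $G_\delta$ in $\mathcal X_{\rm col}$. The set $\{m=\infty\}$ is not a countable union of $G_\delta$ subsets of $\mathcal X$.*

*Proof.* The first two sets are countable and dense in a Cantor space, so Baire's theorem applies.

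Suppose $\{m=\infty\}=\bigcup_rY_r$ with each $Y_r$ a $G_\delta$. We construct non-empty compact sets $\mathcal X=T_0\supset T_1\supset\cdots$. The set $T_r$ is defined by prescribing the first $r$ columns, all terminal, and finitely many further entries.

The elements of $T_{r-1}$ whose columns from the $r$th onwards all contain infinitely many $1$s form a dense $G_\delta$ in $T_{r-1}$, disjoint from $Y_r$. By Baire's theorem, $Y_r\cap T_{r-1}$ is not dense in $T_{r-1}$. We can therefore avoid $Y_r$ by prescribing finitely many more entries. Completing column $r$ to a terminal column then defines $T_r$. A point of $\bigcap_rT_r$ has $m=\infty$ but lies in no $Y_r$, a contradiction. ∎

### 5.2. General algorithms

**Lemma 5.3.** *Let $\mathcal Y=\mathcal X_{\rm row}$, or let $\mathcal Y=\mathcal X$ and assume* (W). *Given general algorithms $\Gamma^1,\Gamma^2,\dots$ with respect to $\Lambda_{\rm all}$, there are $d^x\in E$ of type $m(x)$, for $x\in\mathcal Y$, such that every map $x\mapsto\Gamma^s(A(d^x))$ is locally constant.*

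*Proof.* **Step I: The construction.** Enumerate the positions in $\mathbb N^2$ so that each column is read from top to bottom. We construct $d^t=w^t+c^t$ with $w^t,c^t\in E_{00}$, finite sets $F_t\subset E^*$, and infinite sets $L_t\subset\mathbb N$. Each $1$ that is read will be assigned an index $k\in\mathbb N$. All choices at stage $t$ depend only on the first $t$ entries of $x$.

Start with $w^0=c^0=0$, $F_0=\emptyset$ and $L_0=\mathbb N$. At stage $t$, form $F_t$ by adding to $F_{t-1}$ the real and imaginary parts of $\phi\circ\Phi$ for $\phi\in\Lambda_{\Gamma^t}(A(d^{t-1}))$. Split $L_{t-1}$ into infinitely many infinite sets. By (5.1), we can choose one of them, $L_t$, that contains no previously assigned index and satisfies
$$
\|\phi\|_{L_t}\le1/t\qquad(\phi\in F_t).\tag{5.2}
$$
If the $t$th entry is $0$, put $w^t=w^{t-1}$ and $c^t=c^{t-1}$.

Suppose that it is $1$. View $F_t$ as a linear map into a Euclidean space, and choose a linear right inverse $R:F_t(E_{00})\to E_{00}$. The range of $R$ is finite-dimensional, hence supported in a finite set. So there is $\rho>0$ such that
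$$
|y|\le\rho\quad\Longrightarrow\quad\|(Ry)_k\|\le2^{-t}\tau_k\ \text{ for all }k.
$$
By (5.1), some $k\in L_t$ has $|F_t(u_k)|\le\rho/2$. Assign this $k$ to the current entry.

If the entry is the first $1$ in its column, put $b=u_k$. Otherwise, let $l$ be the index assigned to the preceding $1$ in that column. Use (W) to choose $v\in V_l$ with $|F_t(v-u_l)|\le\rho/2$, and put $b=u_k+v-u_l$. This second case never occurs on $\mathcal X_{\rm row}$. Set
$$
w^t=w^{t-1}+b,\qquad c^t=c^{t-1}-RF_t(b).
$$
In every case,
$$
F_t(d^t)=F_t(d^{t-1}).\tag{5.3}
$$

**Step II: The limit.** Each coordinate of $w^t$ changes at most twice, first to the mark and then to a mask. Let $w$ be the coordinatewise limit. The marks that are never replaced correspond to the last $1$s of terminal columns. The sequence $c^t$ converges in norm to some $c$ with $\|c_k\|\le\tau_k$. Thus $d^x=w+c$ has type $m(x)$.

Fix $s$, $\phi\in F_s$ and $r\ge s$. Only finitely many assigned indices lie outside $L_r$, so $w-w^t$ is supported in $L_r$ for large $t$. By (5.2),
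$$
\limsup_{t\to\infty}|\phi(d^x-d^t)|\le2C/r .
$$
Since $r$ is arbitrary, (5.3) gives $\phi(d^x)=\phi(d^{s-1})$. Hence $\Gamma^s(A(d^x))=\Gamma^s(A(d^{s-1}))$, which depends on finitely many entries of $x$. ∎

### 5.3. Randomised algorithms

Against a randomised algorithm we cannot correct the answers one by one, since the input must be independent of $\omega$. Gaussian noise takes the place of the corrections.

**Lemma 5.4.** *Let $\mathcal Y=\mathcal X_{\rm row}$, or let $\mathcal Y=\mathcal X$ and assume* (S$_\Lambda$). *Let $\Gamma^1,\Gamma^2,\dots$ be randomised algorithms with respect to $\Lambda\subset\Lambda_{\rm all}$, and let $\eta>0$. There are random inputs $d^x$, for $x\in\mathcal Y$, independent of $\omega$ and of type $m(x)$ with probability at least $1-\eta$, such that*
$$
x\mapsto\mathbb E\,\theta(\Gamma^s(A(d^x)))
$$
*is continuous for every $s$ and every continuous $\theta:\mathcal M\to[0,1]$.*

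*Proof.* **Step I: The noise.** Choose $b_1,b_2,\dots\in E_{00}$ with dense span in $E_0$ and $\sup_k\|(b_r)_k\|/\tau_k\le\eta2^{-r}$. Put $Z=\sum_r\gamma_rb_r$, where the $\gamma_r$ are independent standard normal variables, independent of $\omega$. The series converges almost surely in $E_0$. By Markov's inequality, with probability at least $1-\eta$ we have $\|Z_k\|\le\tau_k$ for all $k$.

The formula $\langle\phi,\psi\rangle=\sum_r\phi(b_r)\psi(b_r)$ defines a semi-inner product on $E^*$. Its null vectors are the functionals vanishing on $E_0$.

Fix $s$, which we suppress in the notation. On the input $A(d)$, each complex query amounts to two real queries about $d$. We may thus suppose that the algorithm receives $y_i=\phi_i(d)$ with $\phi_i\in E^*$, and we put $\phi_i=0$ after it halts. Let $\mathcal F_i$ be the $\sigma$-algebra generated by $\omega,y_1,\dots,y_i$.

For $w\in E$, let $Q_w$ be the law of $(\omega,y_1,y_2,\dots)$ when $d=w+Z$. This is well defined because $\phi_i(w+e)$ is measurable in the past and continuous in $e\in E_0$, hence jointly measurable by the separability of $E_0$.

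Apply the Gram–Schmidt process, omitting null vectors from the sums:
$$
\psi_i=\phi_i-\sum_{l<i,\ \sigma_l>0}\frac{\langle\phi_i,\psi_l\rangle}{\sigma_l^2}\psi_l,\qquad
\xi_i=y_i-\sum_{l<i,\ \sigma_l>0}\frac{\langle\phi_i,\psi_l\rangle}{\sigma_l^2}\xi_l,
$$
where $\sigma_i^2=\langle\psi_i,\psi_i\rangle$. Then $\psi_i$ and $\sigma_i$ are determined by $\mathcal F_{i-1}$, and $\xi_i=\psi_i(w+Z)$. We claim that
$$
\text{under }Q_w,\text{ the law of }\xi_i\text{ given }\mathcal F_{i-1}\text{ is }\mathcal N(\psi_i(w),\sigma_i^2).\tag{5.4}
$$

To see this, represent each $\psi$ by $(\psi(b_r))_r\in l^2$, and let $U$ be the span of $\psi_1,\dots,\psi_{i-1}$ there. Suppose inductively that, given $\mathcal F_{i-1}$, the sequence $(\gamma_r)$ is Gaussian with mean in $U$ and with covariance the projection onto $U^\perp$. The vector $\psi_i$ is then fixed and lies in $U^\perp$. So $\psi_i(Z)$ is conditionally $\mathcal N(0,\sigma_i^2)$, which is (5.4). Observing $y_i$ is equivalent to observing $\psi_i(Z)$. Ordinary Gaussian conditioning now gives the inductive hypothesis with $\psi_i$ adjoined to $U$.

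**Step II: Removing the part at infinity.** For $\phi\in E^*$, put $\phi^\infty(w)=\phi(w)-\sum_k\phi(w_k)$. By (5.1), this is a bounded functional that vanishes on $E_0$. We claim that there is an infinite $L\subset\mathbb N$ such that, for all $s$ and $i$ and each $w\in E$ supported in $L$,
$$
\psi_i^\infty(w)=0\qquad Q_0\text{-almost surely}.\tag{5.5}
$$

List the pairs $(s,i)$ so that each appears infinitely often, and put $L_0=\mathbb N$. For the $t$th pair, split $L_{t-1}$ into infinitely many infinite sets. One of these, which we call $L_t$, satisfies
$$
Q_0(|\psi_i^\infty(w)|>1/t)\le1/t\tag{5.6}
$$
for all $w$ supported in $L_t$ with $\|w\|\le1$. Otherwise there would be disjointly supported $w^1,w^2,\dots$ in the unit ball, all violating (5.6). This is impossible, since (5.1) gives $\psi_i^\infty(w^r)\to0$ pointwise, hence in probability.

Take $L=\{k_1<k_2<\cdots\}$ with $k_t\in L_t$. Each $L\setminus L_t$ is finite, so (5.6) holds for all $w$ in the unit ball supported in $L$. Letting $t\to\infty$ along the occurrences of $(s,i)$ proves (5.5).

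**Step III: Densities.** If $w$ is supported in $L$, then on $\mathcal F_n$ the measure $Q_w$ has the density
$$
\varrho_n(w)=\prod_{i\le n,\ \sigma_i>0}\exp\left(\frac{2\xi_i\psi_i(w)-\psi_i(w)^2}{2\sigma_i^2}\right)
$$
with respect to $Q_0$. This follows from (5.4) by induction on $n$. Where $\sigma_n>0$, the new factor is the ratio of the two conditional densities. Where $\sigma_n=0$, we have $\psi_n=\psi_n^\infty$. There $\psi_n(w)=0$ almost surely for $Q_0$ by (5.5), and hence for $Q_w$ by the inductive hypothesis. Both conditional laws of $\xi_n$ are then the point mass at zero.

**Step IV: The inputs.** Fix an injection $\kappa:\mathbb N^2\to L$. Suppose $k=\kappa(n,j)$ and $x_{n,j}=1$. Put $w_k^x=v_{k,n'}$ if the next $1$ in column $j$ is in row $n'$, and put $w_k^x=u_k$ if there is no next $1$. All other coordinates of $w^x$ are zero. Then $d^x=w^x+Z$ has type $m(x)$ with probability at least $1-\eta$.

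Let $x^r\to x$ in $\mathcal Y$, and fix $k$. Either $w_k^{x^r}=w_k^x$ for large $r$, or $w_k^x=u_k$ and, for large $r$, the terms different from $u_k$ are $v_{k,n'}$ with $n'\to\infty$. Only the first case occurs on $\mathcal X_{\rm row}$. In both cases $\psi_i(w_k^{x^r})\to\psi_i(w_k^x)$, in the second by (S$_\Lambda$).

These terms are dominated by $C\|\psi_i\|_{\{k\}}$, which is summable in $k$. Summing over $k$ and using (5.5), we obtain $\psi_i(w^{x^r})\to\psi_i(w^x)$ almost surely for $Q_0$. Thus the densities in Step III converge almost surely. By Scheffé's lemma, $Q_{w^{x^r}}\to Q_{w^x}$ in total variation on each $\mathcal F_n$.

Under $Q_{w^x}$, the probability that the algorithm needs more than $n$ queries tends to zero as $n\to\infty$. This event lies in $\mathcal F_n$, and off it the output is $\mathcal F_n$-measurable. Hence the expectations converge. ∎

### 5.4. Proof of Proposition 5.1

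Suppose that a tower of the excluded kind exists. Apply Lemma 5.3 or Lemma 5.4 to its countably many algorithms. In the randomised case choose $\eta$ with $q:=p(1-\eta)>1/2$. In the deterministic case put $q=1$ and omit expectations.

Let $x$ range over $\mathcal X_{\rm row}$, $\mathcal X$ and $\mathcal X_{\rm col}$ in (a), (b) and (c), respectively. Let $\iota(x)\in\{0,1\}$ be the value that the separating function $\theta$ assigns to the type $m(x)$. The functions
$$
\Theta_{\mathbf n}(x)=\mathbb E\,\theta(\Gamma_{\mathbf n}(A(d^x)))
$$
are continuous. With probability at least $q$, the iterated limit of the integrand exists and equals $\iota(x)$.

For height two, bounded convergence on that event gives
$$
\limsup_{n_2\to\infty}\limsup_{n_1\to\infty}|\Theta_{n_2,n_1}(x)-\iota(x)|\le1-q<\tfrac12 .
$$
Therefore
$$
\{m=\infty\}=\bigcup_r\bigcap_{n_2\ge r}\bigcap_s\bigcup_{n_1\ge s}\{\Theta_{n_2,n_1}>\tfrac12\}
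$$
is a countable union of $G_\delta$ sets. For height one, the same argument shows that $\{\iota=1\}=\limsup_n\{\Theta_n>\frac12\}$ and $\{\iota=0\}=\limsup_n\{\Theta_n<\frac12\}$ are both $G_\delta$. Each conclusion contradicts Lemma 5.2. ∎

## 6. Proof of Theorem 4.1

Identify $l^2(\mathbb N)$ with the Hardy space $H^2$, so that $T(a)\zeta=P_+(a\zeta)$ with $P_+$ the Riesz projection. Lebesgue measure on $\mathbb T$ is normalised. We need the following classical facts [10, Chapter 7].

- **(T1)** $\|T(a)\|=\|a\|_\infty$, and $T(\bar bac)=T(\bar b)T(a)T(c)$ for $b,c\in H^\infty$.
- **(T2)** For continuous $q$, both $T(aq)-T(a)T(q)$ and $T(aq)-T(q)T(a)$ are compact. If $q$ has no zeros and has winding number zero, then $T(q)$ is invertible.
- **(T3)** (Coburn) A Fredholm Toeplitz operator of index zero is invertible.
- **(T4)** (Hartman–Wintner) For real $a$, $\mathrm{sp}\,T(a)=[\operatorname{ess\,inf}a,\operatorname{ess\,sup}a]$.

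We also use Fatou's peak function theorem [13, Chapter 6]. For every compact null set $K\subset\mathbb T$, there is a function $p$ in the disc algebra with $p=1$ on $K$ and $|p|<1$ on $\mathbb T\setminus K$.

### 6.1. Marks and masks

Let $I_k^*=\{e^{it}:2^{-k}<t<2^{1-k}\}$. Choose open arcs $I_k$, with closure in $I_k^*$, so short that
$$
|I_k|\le2^{-k}\operatorname{dist}(I_k,\mathbb T\setminus I_k^*).\tag{6.1}
$$
Let $X_k$ consist of the continuous complex functions on $\mathbb T$ that vanish off $I_k$. The arcs accumulate only at $1$, so
$$
A(d):=T\Big(1+\sum_kd_k\Big)\in\Omega_{\rm T}\qquad(d\in E).
$$

The Bessel function
$$
J_0(s)=\frac1{2\pi}\int_0^{2\pi}e^{is\sin t}\,dt=\sum_{n\ge0}\frac{(-s^2/4)^n}{(n!)^2}
$$
is entire, with $J_0(0)=1$ and $J_0(3)<0$. Choose a smooth path $\beta:[0,1]\to\mathbb C$ from $0$ to $3$ that avoids its zeros. Write $J_0\circ\beta=e^{\ell}$, with $\ell$ smooth and $\ell(0)=0$. Set
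$$
M=1+\max|\ell|+\max|\beta|,\qquad\delta=\tfrac13e^{-5M},\qquad\tau_k=\delta/k,
$$
and define
$$
u_k=e^{\ell\circ\chi_k}-1,\qquad V_k=\{e^h-1:h\in X_k,\ \|h\|_\infty\le M,\ \|P_+h\|_\infty\le M\}.
$$
Here $\chi_k:\mathbb T\to[0,1]$ is a smooth function with compact support in $I_k$, chosen in the next lemma.

**Lemma 6.1.** *The function $\chi_k$ can be chosen so that some unit vector $\zeta_k\in H^2$ satisfies*
$$
\|T(1+u_k)\zeta_k\|\le1/k,\qquad\|\zeta_k\|_{L^2(\mathbb T\setminus I_k)}\le1/k .
$$

*Proof.* Take a non-degenerate closed arc $I'\subset I_k$. Let $s=J_0(3)$ on $I'$ and $s=1$ elsewhere. By (T4), zero is a non-isolated point of the spectrum of the self-adjoint operator $T(s)$. Hence there are unit vectors $\zeta^{(n)}$, tending weakly to zero, with $\|T(s)\zeta^{(n)}\|\to0$.

Let $\rho:\mathbb T\to[0,1]$ be continuous, equal to $0$ on $I'$ and to $1$ off $I_k$. Since $\rho s=\rho$, the operator $T(\rho)-T(\rho)T(s)$ is compact by (T2). Thus
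$$
\int\rho|\zeta^{(n)}|^2=\langle T(\rho)\zeta^{(n)},\zeta^{(n)}\rangle\to0 .
$$
Take $\zeta_k=\zeta^{(n)}$, with $n$ so large that the second assertion holds and $\|T(s)\zeta_k\|\le1/(2k)$.

If smooth cut-offs $\chi$ tend pointwise to the indicator of $I'$, then $J_0(\beta\circ\chi)\zeta_k\to s\zeta_k$ in $L^2$ by dominated convergence. A sufficiently late cut-off serves as $\chi_k$. ∎

The marks thus produce larger and larger resolvents. The next lemma shows that they can nevertheless be imitated by masks, with a bound $M$ that does not depend on $k$.

**Lemma 6.2.** *Conditions* (W) *and* (S$_{\Lambda_{\rm tr}}$) *hold.*

*Proof.* Fix $k$, and put $v=\ell\circ\chi_k$ and $b=\beta\circ\chi_k$. These smooth functions vanish off $I_k$, and $e^v=J_0(b)$. Let $\nu_1,\dots,\nu_r$ be complex measures on $\mathbb T$, and let $\alpha>0$. By the Riesz representation theorem, (W) follows if we find $h\in X_k$ with $\|h\|_\infty,\|P_+h\|_\infty\le M$ and
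$$
\Big|\int(e^h-e^v)\,d\nu_j\Big|<\alpha\qquad(1\le j\le r).\tag{6.2}
$$

Choose a compact null set $K$ outside which the singular part of each $\nu_j$ has variation less than $\alpha/(4e^M)$. Let $p$ be a peak function for $K$. Choose smooth $\rho_m:\mathbb T\to[0,1]$ that vanish on $K$ and tend pointwise to $1$ off $K$. With $e^{it}$ as the variable, define
$$
h_{m,n}=v\,p^m+i\rho_m\,b\sin nt .
$$
Then $h_{m,n}\in X_k$, $\|h_{m,n}\|_\infty\le M$, and $h_{m,n}=v$ on $K$. The singular parts therefore contribute less than $\alpha/2$ to (6.2).

Expanding the exponential and using the Riemann–Lebesgue lemma, we find that
$$
e^{h_{m,n}}\longrightarrow e^{vp^m}J_0(\rho_mb)\qquad\text{weak* in }L^\infty\text{ as }n\to\infty .
$$
As $m\to\infty$, the right-hand side tends boundedly and almost everywhere to $J_0(b)=e^v$. So the absolutely continuous parts contribute less than $\alpha/2$, provided that first $m$ and then $n$ are large.

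It remains to bound $P_+h_{m,n}$. Since $p^m$ is analytic,
$$
\|(I-P_+)(vp^m)\|_\infty\le\sum_{j\ge1}\sum_{l\ge0}|\hat v(-j-l)|\,|\widehat{p^m}(l)|\le\|p^m\|_{L^1}\sum_{q\ge1}q\,|\hat v(-q)|,
$$
which tends to zero as $m\to\infty$. For fixed $m$, the Fourier series of $\rho_mb$ converges absolutely, so
$$
\big\|P_+(i\rho_mb\sin nt)-\tfrac12\rho_mb\,e^{int}\big\|_\infty\to0\qquad(n\to\infty).
$$
Hence $\|P_+h_{m,n}\|_\infty\le\max|\ell|+\frac12\max|\beta|+1\le M$ if first $m$ and then $n$ are large. This proves (W).

In particular, $u_k$ lies in the weak* closure of the bounded set $V_k\subset L^\infty$. The weak* topology is metrisable on bounded sets, so some sequence in $V_k$ converges weak* to $u_k$. For $S$ of trace class, the Schmidt expansion of $S$ shows that $a\mapsto\operatorname{tr}(T(a)S)$ is integration against an $L^1$ function. This proves (S$_{\Lambda_{\rm tr}}$). ∎

### 6.2. The spectra

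**Lemma 6.3.** *Let $d=w+c$ have marked set $S$. Put $A=A(d)$ and $C_0=e^M+4$. Then $\|A\|\le C_0$, and:*

(i) *$\|A\zeta_k\|\le C_0/k$ for $k\in S$. If $S$ is infinite, then $0\in\mathrm{sp}_{\rm ess}(A)$.*

(ii) *If $S=\emptyset$, then $\|(A-\lambda)^{-1}\|\le1/\delta$ for $|\lambda|\le\delta$.*

(iii) *If $S$ is finite, then $A-\lambda$ is invertible for $|\lambda|\le\delta$.*

*Proof.* Let $a$ be the symbol of $A$, so that $|a|\le e^M+1$. It differs from $1+u_k$ by at most $1/k$ on $I_k$ when $k\in S$, and by at most $e^M+2$ off $I_k$. Lemma 6.1 gives the estimate in (i). Since $|I_k|\to0$, that lemma also shows that $\zeta_k\to0$ weakly. Hence $A$ is not Fredholm if $S$ is infinite.

For $k\notin S$, write $w_k=e^{h_k}-1$ as in the definition of $V_k$. Put $h=\sum_{k\notin S}h_k$, a series that converges in $L^2$. Off $I_k^*$, the function $P_+h_k$ is given by the Cauchy integral, so (6.1) yields $|P_+h_k|\le M2^{-k}$ there. The arcs $I_k^*$ are disjoint, and therefore
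$$
\|P_+h\|_\infty\le2M,\qquad\|h-P_+h\|_\infty\le3M .
$$
By (T1), $T(e^h)=T(e^{h-P_+h})T(e^{P_+h})$. Both factors are invertible, and
$$
\|T(e^h)^{-1}\|\le e^{5M}=1/(3\delta).
$$

Identify $c$ with the function $\sum_kc_k$, and put $b=e^h+c-\lambda$ for $|\lambda|\le\delta$. Since $\|c-\lambda\|_\infty\le2\delta$, a Neumann series gives $\|T(b)^{-1}\|\le1/\delta$. If $S=\emptyset$, then $b=a-\lambda$, which proves (ii).

Let $S$ be finite. For $0\le s\le1$, define
$$
q_s=\frac{e^{s\,\ell\circ\chi_k}+c-\lambda}{1+c-\lambda}\ \text{ on }I_k\ \ (k\in S),\qquad q_s=1\ \text{ elsewhere}.
$$
Since $e^{-M}>2\delta$, this is a homotopy of continuous functions without zeros, starting at $q_0=1$. So $T(q_1)$ is invertible. Moreover, $a-\lambda=bq_1$. By (T2), $A-\lambda$ is a compact perturbation of the invertible operator $T(b)T(q_1)$. It is therefore invertible by (T3). ∎

### 6.3. Completion of the proof

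The upper bounds in (i) and (ii), and the upper bound three in (iii), follow from the row $\Omega_{\rm B}$ of Theorem 3.3.

**Step I: The lower bounds in (i) and (iii).** By Lemma 6.3, both $\Xi_{\rm sp}$ and $\Xi_{\text{e-sp}}$ separate the finite types from type $\infty$, with
$$
\theta(K)=\max\{0,1-\operatorname{dist}(0,K)/\delta\}.
$$
The same holds for $\Xi^z_{\rm sp}$ if we replace $A(d)$ by $A(d)+zI$ and let $\theta$ be the indicator of *Yes*. Now apply Lemma 6.2 and Proposition 5.1(a),(b).

**Step II: The lower bound in (ii).** Put $r=2^N$ and $t=2\epsilon/\delta$. Replace $A(d)$ by $tA(d)$, and discard the finitely many indices $k$ with $(tC_0)^r/k\ge\epsilon^r$.

For type $0$, the resolvent has norm at most $1/(2\epsilon)$ on $|\lambda|\le2\epsilon$. The pseudospectrum therefore misses the open disc of that radius. For type $1$, with marked index $k$, we have $\|(tA(d))^r\zeta_k\|\le(tC_0)^r/k<\epsilon^r$, so the pseudospectrum contains zero. Proposition 5.1(c) applies.

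**Step III: $\mathrm{SCI}_{\rm ran}(\Xi,\Omega_{\rm T},\Lambda_{\rm all})\le2$.** For $s\in\mathbb T\setminus\{1\}$, the functional $T(a)\mapsto a(s)$ is bounded on $\Omega_{\rm T}$ by (T1). It extends to a member of $\Lambda_{\rm all}$ by the Hahn–Banach theorem.

Draw independent uniform points $s_1,s_2,\dots$ in $\mathbb T\setminus\{1\}$, and put $Y_r=r^{-1}\sum_{i\le r}|a(s_i)|^2$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely
$$
\big|Y_r-\|a\|_{L^2}^2\big|\le r^{-1/3}\qquad\text{for all large }r.
$$
Let $r(m)$ be the least $r\ge m^6$ with $Y_r-\sum_{|l|\le r}|\hat a(l)|^2\le m^{-2}$. Almost surely, each $r(m)$ is finite and is found by finitely many queries. The function $f(m)=m+r(m)$ is strictly increasing. Estimating by the Hilbert–Schmidt norm gives, for large $m$,
$$
D_{f,m}(T(a))^2\le m\sum_{|l|>r(m)}|\hat a(l)|^2\le2/m .
$$
Thus $T(a)\in\Omega_f$ almost surely.

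The height-two towers for $\Omega_f$ in [1, §§10.2–10.5] are uniform in $f$. Each of their algorithms reads finitely many matrix entries and finitely many values of $f$, and convergence requires only $D_{f,m}(A)\to0$. Running them with the random $f$ above gives towers that succeed with probability one. ∎

## 7. Proofs of Theorem 4.2 and Proposition 4.3

*Proof of Theorem 4.2.* By Theorem 3.3, only the lower bounds need proof. They pass to larger domains, and
$$
\Omega_{\rm SA}\subset\Omega_{\rm N}\subset\Omega_g\subset\Omega_{\rm B},\qquad\Omega_{\rm D}\subset\Omega_f\cap\Omega_{\rm N}\subset\Omega_{fg}\subset\Omega_f .
$$
In Steps I–III we take $z=0$. Adding $zI$ gives the other permitted values.

Given contractions $C_k$ on $\mathbb C^{r_k}$, let $H_k=\bigoplus_{n\ge0}\mathbb C^{r_k}$, and identify $l^2(\mathbb N)$ with $\bigoplus_kH_k$. The spaces $X_k$ will consist of compact operators on $H_k$, and $A(d)=I+\bigoplus_kd_k$.

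Let $I+u_k$ act as $C_k$ on summand $0$ and as the identity elsewhere. For $n\ge1$, let $I+v_{k,n}$ act on summands $0$ and $n$ as Halmos's unitary dilation
$$
\begin{pmatrix}C_k&(I-C_kC_k^*)^{1/2}\\(I-C_k^*C_k)^{1/2}&-C_k^*\end{pmatrix},
$$
and as the identity elsewhere. Put $V_k=\{0,v_{k,1},v_{k,2},\dots\}$.

The bounded sequence $v_{k,n}$ tends to $u_k$ in the weak operator topology. Since the dual of the compact operators is the trace class, it also converges weakly. Thus (W) and (S$_{\Lambda_{\rm all}}$) hold. We shall have $\tau_k\le1/4$. Every unmarked block of $A(d)$ is then within $1/4$ of a unitary, so its resolvent has norm at most $2$ on $|\lambda|\le1/4$.

**Step I: Self-adjoint operators.** Take $r_k=1$, $C_k=1/(8k)$ and $\tau_k=1/(16k)$. Let $X_k$ be the compact self-adjoint operators, which include the marks and masks above. A marked block is an invertible compact perturbation of the identity, with an eigenvalue in $[1/(16k),3/(16k)]$.

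For finite type, $A(d)$ is therefore invertible and has no essential spectrum in $|\lambda|\le1/4$. For type $\infty$, zero lies in the essential spectrum. Proposition 5.1(b) excludes general and randomised towers of height two for $\Xi_{\text{e-sp}}$ and $\Xi^0_{\rm sp}$.

The distance from zero to the spectrum is at least $1/4$ for type $0$ and at most $3/16$ for type $1$. So $\Xi_{\rm sp}$ separates these two types. The pseudospectrum of a self-adjoint operator is the closed $\epsilon$-neighbourhood of its spectrum, so it also separates them once $A(d)$ is multiplied by $8\epsilon$. Proposition 5.1(c) excludes both kinds of tower of height one for these two problems.

**Step II: The spectrum on $\Omega_{\rm B}$.** Let $X_k$ be all compact operators on $H_k$. Take $r_k=k$ and $C_k=(I+S_k)/2$, where $S_k$ is the nilpotent shift on $\mathbb C^k$. Then $\mathrm{sp}(I+u_k)=\{1/2,1\}$. Choose
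$$
0<\tau_k<\min\Big\{\frac1{4k},\ \min_{|\lambda|\le1/4}\|(I+u_k-\lambda)^{-1}\|^{-1}\Big\}.
$$
For finite type, $A(d)$ has no spectrum in $|\lambda|\le1/4$. The unit vector $k^{-1/2}((-1)^i)_{i\le k}$ is mapped by $C_k$ to a vector of norm $1/(2\sqrt k)$. Hence $0\in\mathrm{sp}(A(d))$ for type $\infty$. Proposition 5.1(b) excludes both kinds of tower of height two.

**Step III: Known dispersion.** In Steps I and II keep only summand $0$ of each $H_k$, and take $X_k=\mathbb Ru_k$ and $V_k=\{0\}$. Place the blocks on consecutive coordinates. The spectral conclusions for finite and infinite types are unchanged.

The operators of Step I are now real diagonal, and those of Step II are bidiagonal. All have $D_{f,m}=0$. Proposition 5.1(a) excludes both kinds of tower of height one for $\Xi_{\text{e-sp}}$ and $\Xi^0_{\rm sp}$ on $\Omega_{\rm D}$, and for $\Xi_{\rm sp}$ on $\Omega_f$. This proves (ii) and the corresponding cases of (i).

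**Step IV: Error control.** Let $\Xi$ be the pseudospectrum or the spectrum, and put $\epsilon=0$ in the latter case. For any general algorithm $\Gamma$, the finitely many functionals in $\Lambda_\Gamma(0)$ vanish on some real diagonal matrix $D$ of finite rank and norm one. Then $\Gamma(D)=\Gamma(0)$, while $\Xi(D)$ contains a point at distance one from $\Xi(0)$. Applied to a late member of a convergent sequence of algorithms, this excludes $\Pi_1^G$, and hence $\Delta_1^G$, on both $\Omega_{\rm D}$ and $\Omega_{\rm C}$.

Let $\mathcal V$ be the real space of self-adjoint matrices with finitely many non-zero entries. A linear right inverse, as in Lemma 5.3, gives the following fact.

> $(*)$ If $F\subset\Lambda_{\rm all}$ is finite and $B_n\in\mathcal V$ tends weakly to zero, there are $K_n\in\mathcal V$ with $\|K_n\|\to0$ such that every member of $F$ vanishes on $B_n+K_n$.

Suppose that $\{\Gamma_s\}$ is a $\Sigma_1^G$ tower on $\Omega_{\rm C}$. Put
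$$
t=3+\epsilon,\qquad A=t\,e_1e_1^*,\qquad A_n=t(e_1+e_n)(e_1+e_n)^*\quad(n\ge2).
$$
Then $A_n\to A$ weakly, $\mathrm{sp}(A)=\{0,t\}$ and $\mathrm{sp}(A_n)=\{0,2t\}$. Fix $s$ with $\operatorname{dist}(t,\Gamma_s(A))\le1$. By $(*)$, $\Gamma_s(A_n+K_n)=\Gamma_s(A)$ for some $K_n\in\mathcal V$ with $\|K_n\|\to0$. But $\operatorname{dist}(t,\Xi(A_n+K_n))>2$ for large $n$. This contradicts the $\Sigma_1$ guarantee.

**Step V: Is $z$ in the spectrum of a compact operator?** By scaling, take $z=1$. Suppose that $\{\Gamma_n\}$ is a general tower of height one. We construct $A_t\in\mathcal V$ with $\max\mathrm{sp}(A_t)=1-\alpha_t$ and $0<\alpha_t\le1$, starting from $A_1=0$.

Given $A_t$, choose $n_t\ge t$ with $\Gamma_{n_t}(A_t)=\textit{No}$. Let $\zeta$ be a finitely supported unit eigenvector for $1-\alpha_t$, and put
$$
B_n=s(\zeta e_n^*+e_n\zeta^*),\qquad s=\sqrt{(1-\alpha_t/2)\,\alpha_t/2}.
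$$
For large $n$, the span of $\zeta$ and $e_n$ reduces $A_t+B_n$, which acts there by $\left(\begin{smallmatrix}1-\alpha_t&s\\ s&0\end{smallmatrix}\right)$. Hence $\max\mathrm{sp}(A_t+B_n)=1-\alpha_t/2$.

Since $B_n\to0$ weakly, $(*)$ gives $A_{t+1}=A_t+B_n+K_n$, with $n$ large and $\|K_n\|\le\alpha_t/4$, that agrees with $A_t$ on $\bigcup_{j\le t}\Lambda_{\Gamma_{n_j}}(A_j)$. We have
$$
\alpha_t/4\le\alpha_{t+1}\le3\alpha_t/4,\qquad\|A_{t+1}-A_t\|\le2\sqrt{\alpha_t}.
$$
So $A_t$ converges in norm to a compact self-adjoint $A$ with $1\in\mathrm{sp}(A)$. The functionals are norm-continuous, and therefore $\Gamma_{n_t}(A)=\textit{No}$ for every $t$. This contradiction completes (i). ∎

*Proof of Proposition 4.3.* The argument uses the uniqueness principle behind Prony's method. The space $\mathcal B$ has the cardinality of the continuum, so it has a Hamel basis $\{B_t\}$ indexed by a subset of $(0,1)$. On finite linear combinations, define
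$$
\phi_j\Big(\sum_tc_tB_t\Big)=\sum_tc_t\,t^j,\qquad j\ge0 .
$$
Two combinations of at most $n$ basis elements that agree on $\phi_0,\dots,\phi_{2n-1}$ are equal, because Vandermonde matrices with distinct nodes are invertible.

Let $\Gamma_n$ read these $2n$ values. If they match such a combination $B\in\Omega$, it outputs $\Xi(B)$. Otherwise it outputs a fixed element of $\mathcal M$. Then $\Gamma_n(A)=\Xi(A)$ for all large $n$. By Theorem 4.1, the $\phi_j$ cannot all be continuous. ∎
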